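# A Short Proof of the 1.8-Approximation Theorem for the One-Warehouse Multiretailer Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Roundy, Shmoys, and Sviridenko (2008) gave a deterministic 1.8-approximation algorithm for the *one-warehouse multiretailer* (OWMR) problem and for its special case, the *joint replenishment problem* (JRP). Their model has time-dependent warehouse ordering costs, stationary retailer ordering costs, and holding costs that obey monotonicity and Monge conditions. We give a short, self-contained proof of this theorem in the same generality. We keep their linear program and their random shifts, and we derive every bound on holding costs from one inequality that holds for all feasible fractional solutions. The proof needs no structure theory of optimal solutions, no independence between random choices, and no dynamic programming. The Monge condition is used only through a subadditivity inequality that it implies.

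*Key words:* inventory theory; joint replenishment; approximation algorithms; LP rounding

## 1. Introduction

A distribution system must weigh the fixed cost of ordering against the cost of keeping stock. The OWMR problem is the basic deterministic model of this decision for a system with two levels. A *ρ-approximation algorithm* for it runs in polynomial time and always returns a policy that costs at most ρ times the optimum. The main theorem of Levi et al. (2008) is that ρ = 1.8 can be achieved. Our purpose is to prove that theorem more simply.

In the model, a warehouse, indexed by $0$, supplies retailers $1,\dots,N$ over periods $1,\dots,T$. Retailer $i$ must meet a known demand $d_{it}\ge0$ in period $t$. We call $(i,t)$ a *demand point* if $d_{it}>0$. Each unit of this demand is ordered by the warehouse in some period $r$ and by the retailer in some period $s$, with $r\le s\le t$. We then say that it is served by the *pair* $\langle r,s\rangle$, and it incurs a holding cost $h^{it}_{rs}$. Regardless of size, a warehouse order in period $r$ costs $K^0_r\ge0$, and an order of retailer $i$ costs $K^i\ge0$. The objective is to minimize the sum of ordering and holding costs.

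Orders have no capacities, so a policy is determined by its *schedule*, the set of periods in which each location orders. Given a schedule, each demand point uses the cheapest pair available to it. We assume that some schedule has finite cost, and we write $opt$ for the least cost.

Already the JRP, in which the warehouse keeps no stock, is NP-hard (Arkin et al. 1989). Levi et al. (2006) gave a primal-dual 2-approximation for the JRP. The 1.8-approximation for the OWMR problem was developed in Levi et al. (2005) and Levi and Sviridenko (2006), and appears in full in Levi et al. (2008). Stauffer et al. (2011) and Gayon et al. (2017) found a simple combinatorial algorithm, whose guarantee is 2. For the JRP alone, Bienkowski et al. (2014) reached 1.791 by adding a third rounding procedure to the two of Levi et al. (2008), whose guarantees they quote. We know of no other route to 1.8 for the OWMR problem.

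Levi et al. (2008) first uncross an optimal solution of a linear program (LP), so that the pairs serving each demand point form a chain. For each of two rounding procedures, they estimate the probability of doing as well as each pair of the chain. These estimates rely on independent random shifts, and the procedures treat two types of retailers differently. Summation by parts turns the estimates into expected costs, and dynamic programming is used to derandomize.

We replace this analysis with one deterministic observation (Lemma 2). Suppose that the fractional warehouse orders in $(r,s]$ and the fractional retailer orders in $(s,t]$ add up to at most $u$. Then the pair $\langle r,s\rangle$ costs no more than the $u$-quantile of the holding cost that the LP pays for the demand point. A random shift supplies a uniformly distributed $u$, so expected holding costs can be read off at once. No chain is needed. Independence is not needed either, so one shift serves all locations, and derandomization amounts to trying its $O(NT)$ relevant values. The two types of retailers are merged before any rounding takes place.

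Several ingredients are borrowed. The LP, the random shift, the two rounding procedures (up to small changes), and the weights that combine them are those of Levi et al. (2008). So is the quantile function, which they trace to Shmoys et al. (1997). Using subadditivity to split a holding cost into a warehouse part and a retailer part is an idea of Stauffer et al. (2011) and Gayon et al. (2017). For the JRP, Bienkowski et al. (2014) sketch an analysis of the second procedure that adds a wait at the retailer to a wait at the warehouse; this is the closest precursor of Lemma 2 that we know. The only outside result that our proof uses is that linear programs can be solved in polynomial time.

In §2, we state the assumptions on holding costs and reduce them to two inequalities. In §3, we give the LP and prove Lemma 2. In §4, we round the LP and prove the theorem. We close in §5 with some remarks.

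## 2. The Holding-Cost Structure

We adopt the assumptions of Levi et al. (2008). Every retailer is either a *W-retailer* or a *J-retailer*, and the following properties hold for each demand point $(i,t)$.

*Property 1: Nonnegativity.* We have $h^{it}_{rs}\in[0,\infty]$.

*Property 2: Monotonicity in $s$.* The cost $h^{it}_{rs}$ is nonincreasing in $s$ for a W-retailer and nondecreasing in $s$ for a J-retailer.

*Property 3: Monotonicity in $r$.* The cost $h^{it}_{rs}$ is nonincreasing in $r$. For a J-retailer, $h^{it}_{rr}$ is also nonincreasing in $r$.

*Property 4: Monge property.* For a W-retailer and $r_2<r_1\le s_2<s_1\le t$,
$$h^{it}_{r_2s_1}+h^{it}_{r_1s_2}\ \ge\ h^{it}_{r_2s_2}+h^{it}_{r_1s_1}.$$

The JRP is the case in which every retailer is a J-retailer.

A J-retailer prefers to receive goods as soon as the warehouse has them. We therefore charge it as if it always did, and define the *modified holding costs*
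$$G^{it}_{rs}=\begin{cases}d_{it}\,h^{it}_{rs}&\text{if $i$ is a W-retailer,}\\ d_{it}\,h^{it}_{rr}&\text{if $i$ is a J-retailer.}\end{cases}$$
By Property 2, these never exceed the true costs $d_{it}h^{it}_{rs}$. We drop the superscript $it$ when the demand point is fixed.

**Lemma 1.** *For each demand point $(i,t)$ and all pairs $\langle r,s\rangle$ and $\langle r',s'\rangle$,*
$$G_{rs}\le G_{r's'}\quad\text{if } r'\le r \text{ and } s'\le s,\tag{M}$$
$$G_{rs}\le G_{rt}+G_{ss}.\tag{S}$$
*Moreover, any schedule can be converted in polynomial time into one whose true cost is at most the modified cost of the original.*

*Proof.* For a W-retailer, Properties 2 and 3 give $G_{rs}\le G_{r's}\le G_{r's'}$. For a J-retailer, (M) is the second part of Property 3.

If $i$ is a J-retailer, or $r=s$, or $s=t$, then $G_{rs}$ equals one of the terms on the right of (S). Otherwise, Property 4 with $(r_2,r_1,s_2,s_1)=(r,s,s,t)$ gives $G_{rt}+G_{ss}\ge G_{rs}+G_{st}\ge G_{rs}$.

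To convert a schedule, move each order of a J-retailer to the last warehouse order at or before it, and delete it if there is none. Ordering costs do not rise, because $K^i$ is stationary. A demand point of such a retailer that used $\langle r,s\rangle$ can now use $\langle p,p\rangle$ for some $p\in[r,s]$. Its true cost is then $G_{pp}\le G_{rs}$. ∎

From here on, all holding costs are the modified ones. We use only (M) and (S), and the type of a retailer plays no further role.

## 3. A Linear Program

Let $y^j_m$ stand for an order of location $j$ in period $m$, and let $x^{it}_{rs}$ stand for the use of $\langle r,s\rangle$ by $(i,t)$. Variables of infinite cost are fixed at zero. The relaxation is
$$\text{minimize}\quad \sum_{r}K^0_r\,y^0_r+\sum_{i\ge1}\sum_sK^i\,y^i_s+\sum_{(i,t)}\ \sum_{r\le s\le t}G^{it}_{rs}\,x^{it}_{rs}\tag{P}$$
subject to $x,y\ge0$ and, for each demand point $(i,t)$,
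$$\sum_{r\le s\le t}x^{it}_{rs}=1,\tag{1}$$
$$\sum_{r:\,r\le s}x^{it}_{rs}\le y^i_s\qquad(s=1,\dots,t),\tag{2}$$
$$\sum_{s:\,r\le s\le t}x^{it}_{rs}\le y^0_r\qquad(r=1,\dots,t).\tag{3}$$
An optimal schedule gives a 0–1 solution whose objective value is at most $opt$. Hence the optimal value of (P) satisfies $opt_{LP}\le opt$.

Fix any feasible solution $(x,y)$. Write its objective value as $A+B$, where $A$ is the warehouse ordering cost and $B$ is the retailer ordering cost plus the holding cost. For $0\le a\le b\le T$, let
$$y^j(a,b]=\sum_{a<m\le b}y^j_m .$$

### 3.1. A Structural Property of Feasible Solutions of (P)

Fix a demand point $(i,t)$, and call $x_{rs}$ the *weight* of $\langle r,s\rangle$. List the pairs of positive weight in nondecreasing order of $G_{rs}$. By (1), we can partition $[0,1)$ into consecutive intervals of the form $[a,b)$, one for each listed pair, with lengths equal to the weights. Let $q(u)$ be the cost of the pair whose interval contains $u$. Then
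$$\int_0^1q(u)\,du=\sum_{r\le s\le t}G_{rs}\,x_{rs},\tag{4}$$
which is the holding cost that (P) pays for $(i,t)$.

In the next lemma, we allow the value $0$ for $r$ and $s$. It will stand for the absence of an order, so the conclusion $r\ge1$ will establish feasibility.

**Lemma 2.** *Let $0\le r\le s\le t$ and $u\in[0,1)$. If*
$$y^0(r,s]+y^i(s,t]\le u,$$
*then $r\ge1$ and $G_{rs}\le q(u)$.*

*Proof.* Call a pair $\langle r',s'\rangle$ *early* if $r'\le r$ and $s'\le s$. Any other pair has $s'\in(s,t]$ or $r'\in(r,s]$. By (2) and (3), the pairs that are not early therefore have total weight at most $u$.

The pairs whose intervals meet $[0,u]$ have total weight greater than $u$, and each costs at most $q(u)$. One of them, say $\langle r',s'\rangle$, must be early. Hence $r\ge r'\ge1$, and (M) gives $G_{rs}\le G_{r's'}\le q(u)$. ∎

## 4. The Random Shift Algorithms

We round $(x,y)$ in two ways. The first is economical at the warehouse. The second orders more often at the warehouse and saves on everything else. Each uses a single random number $\alpha$, uniform on $[0,1)$ and shared by all locations.

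### 4.1. The Random Shift Procedure

To *round location $j$ with step $c>0$*, set
$$z^j_m=\alpha+y^j(0,m]/c\qquad(m=0,\dots,T),$$
and order in each period $m\ge1$ for which $\lfloor z^j_m\rfloor>\lfloor z^j_{m-1}\rfloor$. Let $U^j_m=z^j_m-\lfloor z^j_m\rfloor$. For fixed $j$ and $m$, this random variable is uniform on $[0,1)$. The *last order by period $m$* is the latest period $\ell\le m$ with an order, or $\ell=0$ if there is none.

**Lemma 3.** *Suppose that location $j$ is rounded with step $c$.*

*(a) It orders in period $m$ with probability at most $y^j_m/c$.*

*(b) For every $\alpha$ and $m$, its last order $\ell$ by period $m$ satisfies $y^j(\ell,m]\le c\,U^j_m$.*

*Proof.* Since $E\lfloor v+\alpha\rfloor=v$ for every real $v$, the nonnegative integer $\lfloor z^j_m\rfloor-\lfloor z^j_{m-1}\rfloor$ has mean $y^j_m/c$. This gives (a). For (b), there is no order in $(\ell,m]$, so $z^j_\ell\ge\lfloor z^j_\ell\rfloor=\lfloor z^j_m\rfloor$. Thus $y^j(\ell,m]=c\,(z^j_m-z^j_\ell)\le c\,U^j_m$. ∎

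### 4.2. The Algorithm with Repeated Retailer Orders

*Algorithm 1* rounds every location with step 1. Call the resulting retailer orders *primary*. For each primary order, the retailer places one more order in the first later period that has a warehouse order, if such a period exists.

**Lemma 4.** *Algorithm 1 serves every demand point, and its expected cost is at most $A+2B$.*

*Proof.* By Lemma 3(a), the expected warehouse ordering cost is at most $A$. The expected retailer ordering cost is at most twice its value in (P), because each primary order causes at most one more order of the same cost.

Fix a demand point $(i,t)$. Let $r$ be the last warehouse order by period $t$, and let $s$ be the last primary order of retailer $i$ by period $t$. Lemma 3(b) gives $y^0(r,t]\le U^0_t$ and $y^i(s,t]\le U^i_t$. Applying Lemma 2 to $\langle r,t\rangle$ and to $\langle s,s\rangle$, we obtain $r,s\ge1$ and
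$$G_{rt}\le q(U^0_t),\qquad G_{ss}\le q(U^i_t).$$

If $r\le s$, then $\langle r,s\rangle$ is available, and by (S) it costs at most $G_{rt}+G_{ss}$. If $r>s$, then the retailer orders again at the first warehouse order $p$ after $s$, and $p\le r\le t$. So $\langle p,p\rangle$ is available, and by (M) it costs at most $G_{ss}$.

In either case, the holding cost is at most $q(U^0_t)+q(U^i_t)$. This has expectation $2\int_0^1q(u)\,du$. Summing over demand points and using (4) completes the proof. ∎

### 4.3. The Algorithm with Complementary Steps

*Algorithm 2* has a parameter $c\in(0,1)$. It rounds the warehouse with step $c$ and every retailer with step $1-c$. It places no other orders.

**Lemma 5.** *Algorithm 2 serves every demand point, and its expected cost is at most $A/c+B/(1-c)$.*

*Proof.* Lemma 3(a) gives the required bounds on the ordering costs. Fix a demand point $(i,t)$. Let $s$ be the last order of retailer $i$ by period $t$, and let $r$ be the last warehouse order by period $s$. By Lemma 3(b),
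$$y^0(r,s]+y^i(s,t]\ \le\ V:=c+(1-c)\,U^i_t .$$
Since $V<1$, Lemma 2 shows that $\langle r,s\rangle$ is available and costs at most $q(V)$. As $V$ is uniform on $[c,1)$,
$$E[q(V)]=\frac1{1-c}\int_c^1q(u)\,du\le\frac1{1-c}\int_0^1q(u)\,du .$$
Now sum over demand points and use (4). ∎

### 4.4. Combining Algorithms 1 and 2

**Theorem 1.** *Under Properties 1–4, the OWMR problem, and in particular the JRP, has a deterministic polynomial-time algorithm whose solution costs at most $1.8\,opt_{LP}\le1.8\,opt$.*

*Proof.* Solve (P), so that $A+B=opt_{LP}$, and take $c=1/3$ in Algorithm 2.

In each algorithm, the schedule depends on $\alpha$ only through the integers $\lfloor z^j_m\rfloor$ with $m\ge1$ (note that $\lfloor z^j_0\rfloor=0$). Each of these is a right-continuous step function of $\alpha\in[0,1)$. It can jump only at the single value of $\alpha$ that makes $z^j_m$ an integer. Trying these at most $(N+1)T$ values, together with $\alpha=0$, therefore produces every schedule that the algorithm can output.

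List the schedules of both algorithms and keep the cheapest. Its cost is at most the expected cost of either algorithm. By Lemmas 4 and 5, it is therefore at most
$$\frac35\,(A+2B)+\frac25\Big(3A+\frac32B\Big)=\frac95\,(A+B).$$
Finally, Lemma 1 converts it into a schedule whose true cost is no larger. ∎

## 5. Conclusions

The whole analysis of holding costs consists of three applications of Lemma 2, two for Algorithm 1 and one for Algorithm 2. Because the modified costs never exceed the true ones, Theorem 1 also shows that the relaxation written with the true holding costs has integrality gap at most 1.8.

The proof shows how little of the Monge property is needed. It enters only through (S), and (S) is used only in Lemma 4. Theorem 1 thus remains true if Property 4 is replaced by the condition $h^{it}_{rs}\le h^{it}_{rt}+h^{it}_{ss}$ for W-retailers. Under Properties 1–3 alone, Algorithm 2 with $c=1/2$, derandomized as above, is a 2-approximation. We do not know whether a guarantee below 2 is possible in that generality.
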